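# Survivable networks, effective resistances and the factor two for bounded costs

Claude

*Autonomous unpublished manuscript*

We consider the survivable network design problem with arbitrary connectivity types. The best general guarantee is Jain's factor 2. We show that this factor can be beaten when there are no Steiner vertices and all edge costs lie in $[1,M]$. For such instances we give a deterministic polynomial-time heuristic with ratio $2-\varepsilon/M^2$, where $\varepsilon=10^{-58}$. The ratio does not depend on the number or size of the types, and it holds whether or not edges may be duplicated. If all types are at least 2, it also bounds the integrality gap of the classical linear programming relaxation. The proof rests on a deletion property of simple graphs with about $2n$ edges, which we derive from electrical network theory. The case of unrestricted costs is not settled.

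*Key words:* Network design, LP relaxations, worst-case analysis, effective resistance, thin subgraphs.

## 1. Introduction

In the *survivable network design problem* (SNDP) we are given an undirected graph on $n$ vertices, a cost for each edge and a requirement $r_{ij}$ for each pair of vertices. We seek a cheapest network containing $r_{ij}$ edge-disjoint paths between $i$ and $j$, for all $i$ and $j$. In the model of Goemans and Bertsimas [7], each vertex has a *connectivity type* $r_i$, the requirements are $r_{ij}=\min(r_i,r_j)$, and an edge may be bought repeatedly. Vertices of type 0 are called Steiner vertices.

Goemans and Bertsimas obtained a ratio logarithmic in the largest type, and ratios of at most 2 for a few special sets of types. Jain [11] obtained the ratio 2 for all requirements, even when the number of copies of each edge is limited. Both analyses use the linear programming (LP) relaxation of the cut formulation. It is a central open question whether the factor 2 can be improved.

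Improvements are known for special requirements.

- For unit costs and uniform requirements, see Khuller and Vishkin [12], Cheriyan and Thurimella [5], and Gabow, Goemans, Tardos and Williamson [6]. Krysta [13] treats unit costs with requirements 1 and 2.
- For uniform requirement $k$ with duplication, Hershkowitz, Klein and Zenklusen [10] obtain $1+O(1/k)$. The constants were improved in [14, 16].
- The factor 2 was recently beaten for the Steiner forest problem [1, 8].
- Closest to our work, the preprint [4] obtains $2-1/(5M+3)$ for the 2-edge-connected spanning subgraph problem with costs in $[1,M]$. Like us, it exploits the structure of an optimal extreme point.

We know of no earlier ratio below 2 for arbitrary positive types, even with unit costs.

In this paper we obtain such a ratio. If all types are positive and the costs lie in $[1,M]$, our heuristic is within $2-\varepsilon/M^2$ of the optimum. The result extends to pairwise requirements satisfying a condition given in Section 2. When edges may be duplicated and no vertex has type 1, the parsimonious property of [7] also allows Steiner vertices, with $M$ measured on the distances between terminals. The constant $\varepsilon$ is very small, and the ratio of [4] is far better on the problem treated there. What is new is that the types are arbitrary.

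The starting point is a count used by Gabow et al. [6]: an extreme point has fewer than $2n$ fractional edges. Rounding therefore beats the factor 2 when the total value of the edges substantially exceeds $n$. The count gives nothing when there are about $2n$ edges, each of value about $\frac12$. Rounding these edges up doubles every cut, so one would like to delete some of them afterwards. But even a single pair with a large requirement can make exponentially many cuts tight. We therefore look for linearly many edges that form slightly less than half of *every* cut, apart from unavoidable exceptions at vertices of degree 2. We call the existence of such edges the *deletion property*.

Edge sets that are sparse in every cut can be found among edges of small effective resistance, an idea familiar from the study of thin trees [2, 9]. In our situation the average resistance is about $\frac12$, which is just too large. We lower it by passing to a graph that conducts better although its cuts are no larger. The idea of such a passage is due to Anari and Oveis Gharan [2]. Our contribution is a local construction that succeeds at the critical density, together with its use in rounding.

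The paper is organized as follows. Section 2 states the main theorem and describes the extreme points. Section 3 proves the deletion property. Section 4 presents the heuristic and its worst-case analysis, and Section 5 discusses what remains open. A matrix argument is deferred to the Appendix.

## 2. The relaxation and its extreme points

Let $G=(V,E)$ be a loopless multigraph with $n\ge2$ vertices, and put $\nu=n-1$. Each edge $e$ has a positive rational cost $c_e$ and may be bought at most $u_e$ times, where $u_e$ is a positive integer or $\infty$. The requirements $r_{ij}$ are symmetric nonnegative integers.

For $\emptyset\ne S\subsetneq V$, let $\delta(S)$ be the set of edges with exactly one end in $S$, and let $f(S)=\max\{r_{ij}:i\in S,\ j\notin S\}$. For an edge set $A$, we write $x(A)=\sum_{e\in A}x_e$ and $d_A(S)=|A\cap\delta(S)|$. The classical relaxation is

$$
(\mathrm P)\qquad Z=\min\ cx\quad\text{subject to}\quad x(\delta(S))\ge f(S)\ \ (\emptyset\neq S\subsetneq V),\qquad 0\le x\le u .
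$$

We call $x$ *feasible* if it satisfies these constraints, and we assume that such a vector exists. The integral feasible vectors are the *survivable networks*. Their minimum cost is denoted by $IZ$.

Consider the graph on $V$ whose edges are the pairs with $r_{ij}\ge1$. We say that $r$ is *spanning* if all components of this graph, with at most one exception, contain a pair with $r_{ij}\geq2$. Positive connectivity types are spanning, since the graph is then connected. So are requirements in which every vertex belongs to a pair with $r_{ij}\ge2$.

If $r$ is spanning, all but at most one of the components of a survivable network contain a cycle, possibly formed by two parallel edges. Hence every survivable network satisfies

$$
x(E)\ge\nu. \tag{1}
$$

Let $(\mathrm P^*)$ be $(\mathrm P)$ with (1) added, and let $Z^*$ be its value. For spanning requirements, $Z\le Z^*\le IZ$. Some strengthening of $(\mathrm P)$ is necessary, because its integrality gap is $2-2/n$ when all types and all costs equal 1 [7].

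**Theorem 1.** *Suppose that $r$ is spanning and that $c_e\ge1$ for all $e$. Let*

$$
\mu=\min\Big\{\max_{e\in E}c_e,\ \frac{Z^*}{n-1}\Big\},\qquad \varepsilon=10^{-58}.
$$

*Then a survivable network of cost at most $(2-\varepsilon/\mu^2)Z^*$ can be found in deterministic polynomial time.*

The proof is given in Section 4. It uses two results of Jain, which we state in the form obtained by applying them to the residual function $f(S)-z(\delta(S))$ of an integral vector $z$.

**Lemma 2** (Jain [11]). *Let $x$ be feasible and let $F=\{e:x_e\notin\mathbb Z\}$.*

1. *If $z$ is integral, $\lfloor x\rfloor\le z\le\lceil x\rceil$ and $y_e=\max(0,x_e-z_e)$, then a survivable network of cost at most $cz+2cy$ can be found in polynomial time.*
2. *The incidence vectors of the sets $\delta(S)\cap F$, taken over all $S$ with $x(\delta(S))=f(S)$, are spanned by those of a laminar family of such sets $S$.*

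Let $\varphi_e=x_e-\lfloor x_e\rfloor$, and define the *saving* on $e$ by

$$
g_e=\lfloor x_e\rfloor+\max(0,2\varphi_e-1).
$$

In the first part of Lemma 2, take $z_e=\lceil x_e\rceil$ if $\varphi_e\ge\frac12$ and $z_e=\lfloor x_e\rfloor$ otherwise. We call this *rounding* $x$. It produces a survivable network of cost at most

$$
2cx-\sum_{e\in E}c_eg_e. \tag{2}
$$

The next lemma shows that an extreme point with small total saving has about $2\nu$ fractional edges, most of them of value close to $\frac12$.

**Lemma 3.** *Let $x$ be an extreme point of $(\mathrm P^*)$ and let $F$ be its set of fractional edges. Put*

$$
\Gamma=\sum_{e\in E}g_e,\qquad D=\sum_{e\in F}\max(0,1-2\varphi_e).
$$

*Then $(V,F)$ is a simple graph, $|F|\le2\nu$, and*

$$
2\,(x(E)-\nu)+(2\nu-|F|)+D\le2\Gamma. \tag{3}
$$

**Proof.** No bound $0\le x_e\le u_e$ is tight for $e\in F$. Since $x$ is extreme, the columns indexed by $F$ in the matrix of the other tight constraints are linearly independent. Parallel edges have equal columns, so $(V,F)$ is simple.

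A laminar family on $V$ defines at most $2n-3$ distinct cuts. By Lemma 2, and allowing one more row for (1), these columns have rank at most $2n-2$. Thus $|F|\le 2\nu$.

Finally, let $I=\sum_e\lfloor x_e\rfloor$ and $P=\sum_{e\in F}\max(0,2\varphi_e-1)$. Then $2x(E)=2I+|F|+P-D$. The left side of (3) therefore equals $2I+P$, which is at most $2\Gamma$. $\square$

Note that each of the three terms on the left of (3) is nonnegative.

## 3. The deletion property

From now on we fix

$$
\tau=10^{-10},\qquad \theta=\tfrac12-2\tau .
$$

We shall use the inequality $1/\theta\le2+9\tau$ several times.

**Theorem 4** (the deletion property). *Let $(V,R)$ be a simple graph on $\nu+1\ge2$ vertices with $(2-\tau)\nu\le|R|\le2\nu$. Let $B\subseteq V$ satisfy $|B|\le\tau\nu$. In polynomial time one can find a set $A\subseteq R$ with $|A|\ge10^{-45}\nu$, and a set $W\subseteq V\setminus B$ of vertices of degree at most 2, such that for every $S\subseteq V$:*

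1. *if $d_R(S)\ge1$ then $d_{R\setminus A}(S)\ge1$;*
2. *there is a set $S'$ with $S'\setminus W=S\setminus W$ and $d_{R\setminus A}(S)\ge(\frac12+\tau)\,d_R(S')$.*

Simplicity is needed, as a long path with all edges doubled shows. The set $W$ is also needed, since every edge of $K_{2,n-2}$ lies in a cut with two edges.

We regard a weighted graph $H$ as an electrical network whose weights are conductances. We write $d_H(S)$ for the weight of a cut and $\rho_H(e)$ for the effective resistance between the ends of $e$. The following facts are classical; see [15].

- **Foster's theorem.** If the weights are $w_e$, then $\sum_e w_e\rho_H(e)$ is the number of vertices minus the number of components.
- **Thomson's principle.** $\rho_H(e)$ is the minimum of $\sum_h i_h^2/w_h$ over all unit flows $i$ between the ends of $e$. The electrical current attains the minimum.
- **Reciprocity.** Suppose all weights are 1. Let $Y(e,h)$ be the absolute value of the current in $h$ when a unit current is sent between the ends of $e$. Then $Y(e,h)=Y(h,e)$ and $Y(e,e)=\rho_H(e)$.
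- **Star–mesh transformation.** Suppose a vertex is joined to each of its $d$ neighbors by an edge of weight $w$. Deleting it and adding an edge of weight $w/d$ between each pair of its neighbors preserves all effective resistances among the other vertices.

The first lemma turns small resistances into a set that is sparse in every cut. It is an application of the upper barrier method of Batson, Spielman and Srivastava [3], similar to the column selection results in [17]. We prove it in the Appendix.

**Lemma 5.** *Let $H$ be a graph with positive rational weights and at most $\nu+1$ vertices. Suppose we are given $N$ edges of $H$, where $1\le N\le2\nu$, each of weight 1 and effective resistance at most $\theta$. In polynomial time one can choose a set $A$ of at least $\tau^2N^2/(160\nu)$ of these edges such that*

$$
d_A(S)\le(\tfrac12-\tau)\,d_H(S)\qquad\text{for all }S. \tag{4}
$$

*In particular, if $N\ge5\cdot10^{-12}\nu$ then $|A|\ge10^{-45}\nu$.*

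The second lemma lowers resistances without increasing cuts. It uses the fact that a unit star with $d$ edges is electrically equivalent to a clique of weight $1/d$, while its cuts dominate those of a clique of weight $1/(d-1)$.

**Lemma 6.** *Let $(V,R)$ be a simple graph with unit weights, and let $Q$ be an independent set of vertices with degrees $d_w\ge2$. Form $H$ by deleting each $w\in Q$ and adding an edge of weight $1/(d_w-1)$ between each pair of its neighbors. Then $d_H(S\setminus Q)\le d_R(S)$ for every $S\subseteq V$. Moreover, every $e\in R$ with no end in $Q$ satisfies*

$$
\rho_H(e)\le\rho_R(e)-\sum_{w\in Q}\frac1{d_w}\sum_{h\in R:\ w\in h}Y(e,h)^2, \tag{5}
$$

*where $Y$ refers to $(V,R)$.*

**Proof.** The stars at the vertices of $Q$ are edge-disjoint, so they can be treated separately. Suppose that $j$ of the $d$ neighbors of $w$ lie in $S$. The star contributes at least $\min(j,d-j)$ to $d_R(S)$. The clique contributes $j(d-j)/(d-1)\le\min(j,d-j)$ to $d_H(S\setminus Q)$. This proves the first claim.

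By the star–mesh transformation, $\rho_H(e)$ is the effective resistance of $e$ in $(V,R)$ after the edges at each $w\in Q$ are given weight $d_w/(d_w-1)$. The resistance of these edges is then $1-1/d_w$. Applying Thomson's principle to the original unit current for $e$ gives (5). $\square$

**Proof of Theorem 4.** Call a vertex *small* if its degree is at most 2, *medium* if its degree is between 3 and 39, and *large* otherwise. There are at most $2|R|/40\le\nu/10$ large vertices.

*Case 1: there are at least $\nu/10$ small vertices.*

At least $0.09\nu$ small vertices lie outside $B$. Among them we greedily choose an independent set $W$ with $|W|\ge0.03\nu$. Form a multigraph $H$ on $V\setminus W$, with unit weights, by deleting $W$ and adding one edge between the two neighbors of each $w\in W$ of degree 2.

The graph $H$ has between $|R|-|W|$ and $|R|$ edges. By Foster's theorem, at most $(\nu-|W|)/\theta$ of them have effective resistance greater than $\theta$. The number of remaining edges is at least

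$$
(2-\tau)\nu-|W|-(2+9\tau)(\nu-|W|)\ge|W|-10\tau\nu\ge0.02\nu .
$$

Lemma 5 gives a set $A'$ of at least $10^{-45}\nu$ edges of $H$ satisfying (4). Each edge of $H$ represents a path of one or two edges of $R$, and these paths are edge-disjoint. Let $A$ contain one edge from the path of each member of $A'$.

Fix $S$ and let $S_0=S\setminus W$. Extend $S_0$ to a set $S'$ by placing each nonisolated vertex of $W$ on the side of one of its neighbors. Then $d_R(S')=d_H(S_0)$. Every edge of $H$ that crosses $S_0$ and is not in $A'$ represents a path that crosses $S$ and avoids $A$. Hence

$$
d_{R\setminus A}(S)\ge d_H(S_0)-d_{A'}(S_0)\ge(\tfrac12+\tau)\,d_R(S').
$$

This proves the second assertion, and also the first when $d_H(S_0)>0$.

Suppose instead that $d_H(S_0)=0$ and $d_R(S)\ge1$. Then a crossing edge is incident with some $w\in W$. If $w$ has degree 1, this edge is not in $A$. If $w$ has degree 2, its neighbors lie on the same side, so both of its edges cross $S$. At most one of them belongs to $A$. The first assertion follows.

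In the other two cases there are fewer than $\nu/10$ small vertices. We take $W=\emptyset$ and find a set $A$ with

$$
d_A(S)\le(\tfrac12-\tau)\,d_R(S)\qquad\text{for all }S. \tag{6}
$$

This implies both assertions, with $S'=S$.

Let $C$ be the set of medium vertices, so that $|C|\ge0.8\nu$. Let $R_C$ be the set of edges with both ends in $C$. Summing the degrees over $C$ gives $3|C|\le|R|+|R_C|$, and therefore $|R_C|\ge0.4\nu$. One of the following two cases must occur.

*Case 2: at least $\nu/5$ edges $h\in R_C$ have $\rho_R(h)\ge\frac34$.*

Let $m$ be the number of edges of $R$ with effective resistance greater than $\theta$. Foster's theorem gives

$$
\nu\ge m\theta+\frac\nu5\Big(\frac34-\theta\Big)\ge m\theta+\frac\nu{20},
$$

so $m\le(1.9+9\tau)\nu$. Thus at least $0.02\nu$ edges have resistance at most $\theta$. Lemma 5, applied to $(V,R)$ itself, yields (6).

*Case 3: at least $\nu/5$ edges $h\in R_C$ have $\rho_R(h)<\frac34$.*

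The graph $(C,R_C)$ has maximum degree at most 39. Color it greedily with $q=39^2+1=1522$ colors so that vertices at distance 1 or 2 in it receive different colors. Let $Q_1,\dots,Q_q$ be the color classes, and let $H_k$ be the graph that Lemma 6 produces from $Q_k$.

Say that an edge $e\in R$ *survives* color $k$ if it has no end in $Q_k$. In that case, let $s_k(e)$ be the quantity subtracted in (5) for $Q=Q_k$. Every edge survives some color. Let $s(e)$ be the largest value of $s_k(e)$ over the colors that $e$ survives.

We bound $\sum_e s(e)$ from below. Take an edge $h\in R_C$ with $\rho_R(h)<\frac34$. Name its ends $v$ and $w$, and let $k$ be the color of $w$.

Every other edge $e=vt$ at $v$ survives color $k$. Indeed, $v$ is adjacent to $w$, and $t\ne w$ because the graph is simple. Moreover, $t$ is either uncolored or within distance 2 of $w$ in $(C,R_C)$.

When a unit current is sent from $v$ to $w$, an amount $1-\rho_R(h)>\frac14$ leaves $v$ through these other edges, of which there are at most 38. By reciprocity and the Cauchy–Schwarz inequality,

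$$
\frac1{d_w}\sum_{e\ne h:\ v\in e}Y(e,h)^2\ge\frac1{39}\cdot\frac1{16\cdot38}.
$$

Each term on the left occurs in the corresponding $s_k(e)$, and different edges $h$ give different terms. Since $q\,s(e)$ is at least the sum of the $s_k(e)$, we obtain

$$
\sum_{e\in R}s(e)\ge\frac1{1522}\cdot\frac\nu5\cdot\frac1{39\cdot16\cdot38}\ge\kappa\nu,\qquad\text{where }\kappa=5\cdot10^{-9}.
$$

The numbers $\rho_R(e)-s(e)$ are nonnegative by (5). By Foster's theorem their sum is at most $(1-\kappa)\nu$. The number of edges with $\rho_R(e)-s(e)\le\theta$ is therefore at least

$$
(2-\tau)\nu-(2+9\tau)(1-\kappa)\nu\ge(2\kappa-10\tau)\nu=9\cdot10^{-9}\nu .
$$

Assign each of these edges to a color that attains $s(e)$. Some color $k$ receives at least $9\cdot10^{-9}\nu/1522\ge5\cdot10^{-12}\nu$ edges. These are edges of $H_k$ of weight 1, and by (5) their effective resistance in $H_k$ is at most $\theta$.

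Lemma 5 selects from them a set $A\subseteq R$ with $|A|\ge10^{-45}\nu$. By (4) and Lemma 6,

$$
d_A(S)\le(\tfrac12-\tau)\,d_{H_k}(S\setminus Q_k)\le(\tfrac12-\tau)\,d_R(S),
$$

which is (6).

All resistances and currents above are found by solving rational linear systems, so the construction takes polynomial time. $\square$

## 4. The deletion heuristic and its worst-case analysis

The heuristic first rounds an optimal extreme point. It then tries to construct a second feasible vector, by rounding up almost all edges and deleting a few, and rounds that vector as well.

**Deletion heuristic.**

*Step 1.* Find an optimal extreme point $x$ of $(\mathrm P^*)$. Round $x$ to obtain a first network.

*Step 2.* Let $a=cx/x(E)$ and $b=32a/\tau$. Define

$$
R=\{e:\ \tfrac14\le x_e\le\tfrac12+\tau,\ \ c_e\le b\},\qquad X=\{e\notin R:\ x_e>0\}.
$$

Let $B$ be the set of ends of the edges in $X$. If $|R|<(2-\tau)\nu$ or $|B|>\tau\nu$, return the first network.

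*Step 3.* Apply Theorem 4 to $(V,R)$ and $B$, obtaining $A$ and $W$. Set $x'_e=1$ for $e\in R\setminus A$, $x'_e=0$ for $e\in A$, and $x'_e=x_e$ for all other edges.

*Step 4.* Round $x'$ to obtain a second network. Return the cheaper of the two networks.

Step 1 takes polynomial time by the ellipsoid method, since the cut constraints can be separated by maximum flow computations. By Lemma 3, $(V,R)$ is simple and has at most $2\nu$ edges, so Theorem 4 applies in Step 3. The next lemma justifies Step 4.

**Lemma 7.** *The vector $x'$ is feasible.*

**Proof.** Clearly $0\le x'\le u$. Let $i\in S$ and $j\notin S$. We show that $x'(\delta(S))\ge r_{ij}$.

Suppose that $r_{ij}\le1$. If $d_R(S)=0$, then $x'(\delta(S))=x(\delta(S))\ge r_{ij}$. Otherwise, the first assertion of Theorem 4 gives $x'(\delta(S))\ge1$.

Suppose now that $r_{ij}\ge2$. A vertex $w\in W$ meets no edge of $X$ and at most two edges of $R$. Hence $x(\delta(\{w\}))\le1+2\tau<2$, so neither $i$ nor $j$ belongs to $W$.

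Let $S'$ be given by the second assertion of Theorem 4. It still separates $i$ from $j$, and the same edges of $X$ cross $S$ and $S'$. Therefore

$$
\begin{aligned}
x'(\delta(S))&=d_{R\setminus A}(S)+x(X\cap\delta(S))\\
&\ge(\tfrac12+\tau)\,d_R(S')+x(X\cap\delta(S'))\\
&\ge x(\delta(S'))\ \ge\ r_{ij}. \qquad\square
\end{aligned}
$$

**Proof of Theorem 1.** We have $Z^*=a\,x(E)$. Since $a$ is an average of edge costs and $x(E)\ge\nu$, we also have $1\le a\le\mu$. It suffices to show that the heuristic returns a network of cost at most

$$
2Z^*-\frac{\varepsilon\,x(E)}a=\Big(2-\frac\varepsilon{a^2}\Big)Z^*. \tag{7}
$$

Let $F$, $\Gamma$ and $D$ be as in Lemma 3. If $\Gamma\ge\varepsilon x(E)/a$, the first network satisfies (7), by (2) and because $c_e\geq1$.

Assume then that $\Gamma<\varepsilon x(E)/a$. By (3), $x(E)-\nu\le\Gamma<\varepsilon x(E)$, and hence $x(E)\le2\nu$. Using (3) again, we obtain

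$$
Z^*\le2a\nu,\qquad \Gamma\le\frac{2\varepsilon\nu}a,\qquad D\le\frac{4\varepsilon\nu}a,\qquad |F|\ge(2-4\varepsilon)\nu. \tag{8}
$$

We first show that the heuristic reaches Step 3. Every edge of $X$ is of one of three kinds.

- Edges with $x_e>\frac12+\tau$ have $g_e\ge2\tau$. There are at most $\Gamma/(2\tau)\le\varepsilon\nu/\tau$ of them.
- Edges with $0<x_e<\frac14$ each contribute more than $\frac12$ to $D$. There are at most $8\varepsilon\nu$ of them.
- Edges with $x_e\ge\frac14$ and $c_e>b$ each contribute more than $b/4$ to $Z^*$. There are at most $8a\nu/b=\tau\nu/4$ of them.

Thus $|X|\le\tau\nu/2$. It follows that $|B|\le\tau\nu$ and $|R|\ge|F|-|X|\ge(2-\tau)\nu$, as required.

In $x'$, every edge of $R\setminus A$ has saving 1. By (2), the second network costs at most

$$
\begin{aligned}
\sum_{e\in R\setminus A}c_e+2\sum_{e\in X}c_ex_e
&=2Z^*+\sum_{e\in R}c_e(1-2x_e)-\sum_{e\in A}c_e\\
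&\le2Z^*+bD-|A|\\
&\le2Z^*+\frac{128\,\varepsilon}{\tau}\,\nu-10^{-45}\nu .
\end{aligned}
$$

Since $128\varepsilon/\tau=1.28\cdot10^{-46}$, this is less than $2Z^*-2\varepsilon\nu$. Finally, $2\varepsilon\nu\ge\varepsilon x(E)/a$, which gives (7). $\square$

For connectivity types, the theorem takes the following form.

**Corollary 8.** *Suppose that all connectivity types are positive and all costs lie in $[1,M]$. Then the SNDP has a $(2-\varepsilon/M^2)$-approximation algorithm, for arbitrary bounds $u_e$. If all types are at least 2, the network found costs at most $(2-\varepsilon/M^2)Z$.*

**Proof.** Positive types are spanning, and $\mu\le M$. If all types are at least 2, the singleton cut constraints sum to $x(E)\ge n$. Thus (1) is redundant and $Z^*=Z$. $\square$

When edges may be duplicated, the parsimonious property gives a version with Steiner vertices. Call a vertex a *terminal* if it belongs to a pair with positive requirement.

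**Corollary 9.** *Let $u_e=\infty$ for all $e$, and suppose that every terminal belongs to a pair with $r_{ij}\ge2$. If the shortest path distances between distinct terminals lie in $[1,M]$, then a survivable network of cost at most $(2-\varepsilon/M^2)Z$ can be found in polynomial time.*

**Proof.** By Theorems 1 and 3 of [7], $Z$ is unchanged if we replace the instance by the complete graph on the terminals, with shortest path distances as costs. In this instance the requirements are spanning and (1) is redundant. Apply Theorem 1, and replace every copy of an edge by a copy of a shortest path between its ends. This preserves the cost and does not decrease the connectivity between any two terminals. $\square$

## 5. Concluding remarks and extensions

Our results fall short of a better-than-2 approximation for the general SNDP in two respects.

First, the saving is obtained by counting edges. It becomes negligible when the average cost of an edge in the LP solution is much larger than the smallest cost. Removing the dependence on $\mu$ from Theorem 1 would in particular beat the factor 2 for the weighted 2-edge-connected spanning subgraph problem. The model with duplication may be more accessible, since for uniform requirements $k\ge2$ the improved tree heuristic of [7] already beats 2 for all costs.

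Second, we treat Steiner vertices only under the assumptions of Corollary 9. In general, subdividing edges turns a weighted instance into one with unit costs, so bounded costs are of little help once arbitrary Steiner vertices are allowed.

We have not tried to optimize $\varepsilon$. The method loses several powers of the small decrease in resistance obtained in Case 3. A combinatorial proof of the deletion property might give a much larger constant.

## Appendix: Proof of Lemma 5

Let $L$ be the Laplacian of $H$. We work in its range, which has dimension $d\le\nu$. For each given edge $e$, let $b_e$ be its signed incidence vector and put $v_e=L^{-1/2}b_e$. Then

$$
\|v_e\|^2=\rho_H(e)\le\theta,\qquad \sum_e v_ev_e^{T}\preceq I .
$$

It suffices to find $A$ such that the largest eigenvalue of $T=\sum_{e\in A}v_ev_e^T$ is at most $\frac12-\tau$. The Laplacian $L_A$ of $A$ then satisfies $L_A\preceq(\frac12-\tau)L$. Evaluating both quadratic forms at the incidence vector of $S$ gives (4).

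For $t>\lambda_{\max}(T)$, let $\Phi^t(T)=\operatorname{tr}(tI-T)^{-1}$. We use the upper barrier lemma of [3, Lemma 3.3]: if $t'>t>\lambda_{\max}(T)$ and

$$
U(v):=\frac{v^T(t'I-T)^{-2}v}{\Phi^t(T)-\Phi^{t'}(T)}+v^T(t'I-T)^{-1}v\le1,
$$

then $\lambda_{\max}(T+vv^T)<t'$ and $\Phi^{t'}(T+vv^T)\le\Phi^t(T)$.

Set

$$
t_0=\theta+\frac\tau2,\qquad \Delta=\frac4{\tau N},\qquad k=\Big\lfloor\frac{\tau^2N^2}{80\nu}\Big\rfloor .
$$

If $k=0$, any single given edge will do. Assume that $k\ge1$. Since $N\le2\nu$,

$$
\frac{\tau^2N^2}{160\nu}\le k\le\frac N2,\qquad k\Delta\le\frac{\tau N}{20\nu}\le\frac\tau{10}.
$$

We choose $k$ distinct edges one at a time. After $j$ choices, with $t=t_0+j\Delta$, we maintain

$$
\lambda_{\max}(T)<t,\qquad \Phi^t(T)\le d/t_0 .
$$

Both conditions hold for $j=0$. Let $j<k$, and put $t'=t+\Delta$ and $K=(t'I-T)^{-1}-I/t'$. The matrix $K$ is positive semidefinite, and

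$$
U(v)=\frac{\|v\|^2}{t'}+v^TKv+\frac{v^T(t'I-T)^{-2}v}{\Phi^t(T)-\Phi^{t'}(T)} .
$$

We bound these three terms for $v=v_e$.

The first term is at most $\theta/t_0\le1-\tau$, because $t_0\le\frac12$.

The second term, summed over all given edges, is at most

$$
\operatorname{tr}K=\Phi^{t'}(T)-\frac d{t'}\le\frac d{t_0}-\frac d{t'}\le\frac{\nu k\Delta}{t_0^2}\le\frac{\tau N}4,
$$

where we used $1/t_0^2\le5$.

The third term, summed over all given edges, is at most $1/\Delta=\tau N/4$, because

$$
\Phi^t(T)-\Phi^{t'}(T)\ge\Delta\operatorname{tr}(t'I-T)^{-2}.
$$

At least $N/2$ edges have not yet been chosen. For one of them, the second and third terms together are at most $\tau$, and so $U(v_e)\le1$. Adding this edge maintains both conditions. After $k$ steps,

$$
\lambda_{\max}(T)<t_0+\frac\tau{10}<\frac12-\tau .
$$

Finally, no square roots need to be computed. Let $J_t$ be the pseudoinverse of $tL-L_A$ for the current set $A$. Then

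$$
\Phi^t(T)=\operatorname{tr}(LJ_t),\qquad v_e^T(tI-T)^{-1}v_e=b_e^TJ_tb_e,\qquad v_e^T(tI-T)^{-2}v_e=b_e^TJ_tLJ_tb_e .
$$

Each step therefore takes polynomial time in rational arithmetic. $\square$
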